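\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\newcommand{\reg}{\mathcal{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bX}{\bar{X}}
\newcommand{\skal}[1]{\langle #1 \rangle}

\title{A Direct Proof of the Bilinear Formula for Rank-Regularization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A concave penalty on the singular values of a matrix $X$ can be replaced by
the same penalty on the column sizes of a factorization $X=BC^T$. This theorem
of Valtonen \"Ornhag, Olsson and Heyden makes second order methods available
for non-convex rank-regularization. Its existing proofs leave the essential
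step to a theorem from matrix analysis, such as the Rotfel'd inequality.

In this paper we prove it from the singular value decomposition alone. One
polar decomposition shows that each column size is at least a weighted mean of
the singular values, and Jensen's inequality does the rest. The Rotfel'd
inequality becomes a corollary. We also give short proofs, under weaker
assumptions, of the two optimality results that accompany the theorem.
\end{abstract}

\section{Introduction}

Many recovery problems in computer vision ask for a matrix
$X\in\R^{m\times n}$ of low rank that explains linear measurements
$\A X\approx b$. If the rank is not known beforehand, one may minimize
\begin{equation}
\N(X)=\reg(X)+\|\A X-b\|^2,\qquad
\reg(X)=\sum_{i=1}^{\min(m,n)} f(\sigma_i(X)),
\label{eq:N}
\end{equation}
where $\sigma_1(X)\ge\sigma_2(X)\ge\dots$ are the singular values and $f$ is
concave and non-decreasing with $f(0)=0$. The choice $f(x)=x$ gives the
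nuclear norm, which is the smallest value of $\frac12(\|B\|_F^2+\|C\|_F^2)$
over factorizations $X=BC^T$~\cite{recht}.

Valtonen \"Ornhag, Olsson and Heyden~\cite{voh} extended this description to
all such $f$. Their main theorem is the formula
\begin{equation}
\reg(X)=\min_{BC^T=X}\ \sum_{j=1}^k f(\|B_j\|\|C_j\|),
\label{eq:main}
\end{equation}
where $B$ and $C$ have $k\ge\rank(X)$ columns. (Throughout, a single subscript
on a matrix selects a column.) It allows \eqref{eq:N} to be replaced by
\begin{equation}
\D(B,C)=\tilde\reg(B,C)+\|\A BC^T-b\|^2,\qquad
\tilde\reg(B,C)=\sum_{j=1}^k f\!\left(\frac{\|B_j\|^2+\|C_j\|^2}{2}\right),
\label{eq:D}
\end{equation}
which is differentiable whenever $f$ is. For one particular $f$ they also gave
conditions under which a local minimizer of \eqref{eq:D} is optimal among all
matrices of low rank.

Our purpose is to give simpler proofs of these results. The paper contributes:
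\begin{itemize}
\item A proof of \eqref{eq:main}, in full generality, that uses only the SVD,
the bound $\skal{x,y}\le\|\frac{x+y}{2}\|^2$ for vectors, and Jensen's
inequality for real numbers.
\item A single estimate that implies both optimality theorems of~\cite{voh},
with less overparameterization and a smaller gap in the singular values.
\end{itemize}

\subsection{Related Work}

The proof in~\cite{voh} applies the Rotfel'd inequality~\cite{rotfeld}
\begin{equation}
\reg(X+Y)\le\reg(X)+\reg(Y),
\label{eq:rotfeld}
\end{equation}
quoted from Uchiyama~\cite{uchiyama}, to the sum $\sum_j B_jC_j^T$.
Giampouras \emph{et al.}~\cite{giampouras} treat $f(x)=x^p$ in the same way,
but quote a simpler theorem of Thompson~\cite{thompson}. In both cases the
quoted result carries the difficulty, since \eqref{eq:main} and
\eqref{eq:rotfeld} follow from each other in a few lines. A streamlined route
to \eqref{eq:rotfeld} is presented by Bourin and
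Zhang~\cite[Section~2]{bourin-zhang}. The min--max principle gives the
Fan--Hoffman lemma, which gives Thompson's matrix triangle inequality.
Monotonicity of eigenvalues then reduces the problem to positive semidefinite
matrices, for which a separate argument is needed, see~\cite{bourin-lee}.

The approach closest to ours is that of Iglesias
\emph{et al.}~\cite{iglesias}, who bound the column sizes from below by a
doubly stochastic mixture of the singular values. They obtain the mixture from
a quoted theorem on superstochastic matrices, with an additional completion
argument when $k>\rank(X)$. Such a bound can also be had by diagonalizing
$B^TB+C^TC$ and invoking the Bhatia--Kittaneh inequality
$2\sigma_i(BC^T)\le\sigma_i(B^TB+C^TC)$~\cite{bhatia-kittaneh}. The passage
from a doubly stochastic mixture to concave functions is due to
Schur~\cite{schur}. Thus neither the bound nor its use is new. What we add is
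a choice of weights for which the bound can be checked in one line, namely
\eqref{eq:key}. This replaces all of the matrix inequalities above. We never
compare the ordered eigenvalues of two matrices, and we need no induction and
no approximation of $f$.

The optimality results of~\cite{voh} are proved with subdifferentials of
singular value functions and a growth estimate from~\cite{olsson}, a technique
developed further in~\cite{carlsson}. We use two more basic ideas instead:
perturbing an unused column, as in the convex case~\cite{bach,haeffele}, and
the thresholding bound behind the convex envelope of~\cite{larsson}.

\section{Concave Penalties and Column Sizes}

In this section we prove the main theorem. Recall that every real square
matrix, singular or not, has a polar decomposition $QS$ with $Q$ orthogonal
and $S$ symmetric. Indeed, its SVD can be written
$L\Lambda R^T=(LR^T)(R\Lambda R^T)$.

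For $X$ of rank $r\le k$ we write the SVD as $X=U\Sigma V^T$, padded with
zeros to width $k$. That is, $\Sigma=\diag(\sigma_1,\dots,\sigma_k)$ with
$\sigma_i=0$ for $i>r$, and $U\in\R^{m\times k}$, $V\in\R^{n\times k}$ have $r$
orthonormal columns followed by zero columns. Then $U^TXV=\Sigma$, and
multiplication by $U^T$ or $V^T$ does not increase the length of a vector.

\begin{theorem}[{\cite[Theorem~1]{voh}}]\label{thm:main}
Let $f:[0,\infty)\to\R$ be concave and non-decreasing with $f(0)=0$, and let
$\rank(X)\le k$. Then \eqref{eq:main} holds, the minimum being taken over
$B\in\R^{m\times k}$ and $C\in\R^{n\times k}$.
\end{theorem}

\begin{proof}
The factors $U\sqrt\Sigma$ and $V\sqrt\Sigma$ give the value $\reg(X)$. Now
let $X=BC^T$ be any factorization and put $a_j=\|B_j\|\|C_j\|$. We may assume
that $\|B_j\|=\|C_j\|=\sqrt{a_j}$, by scaling the two columns reciprocally, or
setting both to zero if $a_j=0$.

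The $k\times k$ matrices $F=U^TB$ and $G=V^TC$ satisfy $FG^T=\Sigma$ and
$\|F_j\|,\|G_j\|\le\sqrt{a_j}$. Take a polar decomposition of their mean,
\[
P=\tfrac12(F+G)=QS.
\]
The vectors $P^TQ_j=S_j$ and $P_j=QS_j$ have the same length. Since
$\skal{x,y}\le\|\frac{x+y}{2}\|^2$, we get
\begin{equation}
\sum_{i=1}^k Q_{ij}^2\,\sigma_i
=Q_j^T\Sigma Q_j
=\skal{F^TQ_j,\,G^TQ_j}
\le\|P^TQ_j\|^2=\|P_j\|^2\le a_j.
\label{eq:key}
\end{equation}
As $Q$ is orthogonal, the weights $Q_{ij}^2$ sum to one over $i$ and also over
$j$. Monotonicity and concavity of $f$ therefore give
\[
\sum_{j}f(a_j)\ \ge\ \sum_{j} f\Big(\sum_{i}Q_{ij}^2\,\sigma_i\Big)
\ \ge\ \sum_{j}\sum_{i}Q_{ij}^2\,f(\sigma_i)
\ =\ \sum_{i}f(\sigma_i)\ =\ \reg(X).\qedhere
\]
\end{proof}

Only finite convex combinations occur, so $f$ may jump at the origin, as it
does when $\reg$ is the rank. The number $k$ may also exceed $m$ and $n$. The
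differentiable formulation follows as in~\cite{voh}.

\begin{cor}[{\cite[Corollary~1]{voh}}]\label{cor:smooth}
With $f$, $X$ and $k$ as above, $\reg(X)=\min_{BC^T=X}\tilde\reg(B,C)$.
Moreover, $\tilde\reg$ is differentiable when $f$ is.
\end{cor}

\begin{proof}
We have $\frac12(\|B_j\|^2+\|C_j\|^2)\ge\|B_j\|\|C_j\|$, with equality for the
factors $U\sqrt\Sigma$ and $V\sqrt\Sigma$. Since $f$ is non-decreasing, the
formula follows from Theorem~\ref{thm:main}. The last claim is the chain rule.
\end{proof}

The inequality on which the original proof rests is now a consequence.

\begin{cor}[Rotfel'd]
With $f$ as above, \eqref{eq:rotfeld} holds for all $X,Y\in\R^{m\times n}$.
\end{cor}

\begin{proof}
Take factorizations $X=BC^T$ and $Y=\hat B\hat C^T$ that attain the minimum in
\eqref{eq:main}, and apply Theorem~\ref{thm:main} to
$X+Y=[B\ \hat B][C\ \hat C]^T$.
\end{proof}

\section{Unused Columns and Optimality}\label{sec:opt}

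Corollary~\ref{cor:smooth} relates the global minimizers of $\D$ and $\N$. To
study local minimizers we follow~\cite{voh} and fix the penalty
\begin{equation}
f(x)=\mu-\max(\sqrt\mu-x,0)^2,\qquad \mu>0.
\label{eq:fmu}
\end{equation}
The two results below are proved in Appendix~\ref{sec:proofs}.

\begin{theorem}\label{thm:dir}
Let $\bX=U\Sigma V^T$ have rank $r<k$, and suppose that the pair of $k$-column
factors $(\bar B,\bar C)=(U\sqrt\Sigma,V\sqrt\Sigma)$ is a local minimizer of
$\D$. Then $\tilde\reg(\bar B,\bar C)=\reg(\bX)$, and every directional
derivative of $\N$ at $\bX$ is non-negative.
\end{theorem}

For a global statement we need the lower half of the restricted isometry
property (RIP)~\cite{recht}, that is,
\begin{equation}
\|\A\Delta\|^2\ge(1-\delta)\|\Delta\|_F^2
\quad\text{whenever }\rank(\Delta)\le s.
\label{eq:rip}
\end{equation}

\begin{theorem}\label{thm:opt}
In the setting of Theorem~\ref{thm:dir}, let \eqref{eq:rip} hold with
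$0\le\delta<1$ and $s\ge 2r$. Suppose that $Z=(I-\A^*\A)\bX+\A^*b$ has no
singular value in
\begin{equation}
\Big[\sqrt{(1-\delta)\mu},\ \sqrt{\mu/(1-\delta)}\Big].
\label{eq:gap}
\end{equation}
Then, among matrices of rank at most $s-r$, $\bX$ is the unique minimizer of
both $\N(X)$ and $\mu\rank(X)+\|\A X-b\|^2$.
\end{theorem}

These statements contain Theorems~2 and~3 of~\cite{voh}. There $k=s=2\ell$ and
$r<\ell$, the competing matrices have rank at most $\ell$, and the excluded
interval is $[(1-\delta)\sqrt\mu,\sqrt\mu/(1-\delta)]$, which contains
\eqref{eq:gap}. It is asked in~\cite{voh} whether one unused column suffices,
as it does for convex penalties. Theorem~\ref{thm:opt} shows that it does,
provided that the order $s$ of the RIP is at least $r$ plus the rank of the
competing matrices.

\section{Conclusions}

We have derived the bilinear formula for concave singular value penalties from
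one polar decomposition and Jensen's inequality. No earlier matrix inequality
is needed, and the Rotfel'd inequality comes out as a corollary. The
associated optimality guarantees reduce to a thresholding bound, and hold as
soon as one column of the factorization is unused.

\appendix
\section{Proofs}\label{sec:proofs}

Here we prove Theorems~\ref{thm:dir} and~\ref{thm:opt}, with $f$ given by
\eqref{eq:fmu}. The only matrix inequality we quote is von Neumann's trace
inequality~\cite{mirsky}, $\skal{X,Y}\le\sum_i\sigma_i(X)\sigma_i(Y)$ for
$X,Y\in\R^{m\times n}$. Equivalently,
$\|X-Y\|_F^2\ge\sum_i(\sigma_i(X)-\sigma_i(Y))^2$.

For $x,y\ge0$ we have $f(x)+(x-y)^2\ge\min(y^2,\mu)$. Indeed, the left side
equals $y^2$ at $x=0$, is at least $\mu$ for $x\ge\sqrt\mu$, and is affine in
$x$ in between. Summing over singular values gives the thresholding bound
(cf.~\cite{larsson})
\begin{equation}
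\reg(X)+\|X-Y\|_F^2\ \ge\ h(Y):=\sum_i\min(\sigma_i(Y)^2,\mu).
\label{eq:thresh}
\end{equation}
Both theorems follow from the next estimate.

\begin{lemma}\label{lem:growth}
Let $\bX$ be as in Theorem~\ref{thm:dir}, let $Z=(I-\A^*\A)\bX+\A^*b$, and let
$0<c\le1$. Suppose that $Z$ has no singular value in the open interval
$(c\sqrt\mu,\sqrt\mu/c)$, which is empty if $c=1$. Then for every $\Delta$,
\begin{equation}
\N(\bX+\Delta)-\N(\bX)\ \ge\ \|\A\Delta\|^2-c^2\|\Delta\|_F^2.
\label{eq:growth}
\end{equation}
If $c<1$, then in addition $\reg(\bX)=\mu r$.
\end{lemma}

\begin{proof}
Put $E=\A^*(b-\A\bX)=Z-\bX$, and for $i\le r$ let
$e_i=\frac12f'(\sigma_i)=\max(\sqrt\mu-\sigma_i,0)$. The gradients of $\D$
with respect to $B_i$ and $C_i$ are $2(e_i\bar B_i-E\bar C_i)$ and
$2(e_i\bar C_i-E^T\bar B_i)$. They vanish, so $EV_i=e_iU_i$ and
$E^TU_i=e_iV_i$. With $M=(I-UU^T)E$ this means that
\[
E=\sum_{i\le r}e_iU_iV_i^T+M,\qquad U^TM=0,\qquad MV=0.
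\]
Hence the non-zero singular values of $Z$ are the numbers
$\max(\sigma_i,\sqrt\mu)$, $i\le r$, together with those of $M$.

The last columns of $\bar B$ and $\bar C$ are zero. Replacing them by
$\sqrt t\,u$ and $\sqrt t\,v$, where $u$ and $v$ are unit vectors and $t>0$ is
small, changes $\D$ by $2t(\sqrt\mu-u^TEv)+O(t^2)$. Local minimality therefore
gives $\sigma_1(M)\le\sigma_1(E)\le\sqrt\mu$.

If $c<1$, the assumption on $Z$ now forces $\sigma_1(M)\le c\sqrt\mu$ and
$\sigma_i\ge\sqrt\mu/c$ for $i\le r$. In particular all $e_i$ vanish and
$\reg(\bX)=\mu r$. Thus, whether $c<1$ or $c=1$,
\[
Y:=c\bX+E/c=\sum_{i\le r}\max(c\sigma_i,\sqrt\mu)\,U_iV_i^T+M/c,
\qquad \sigma_1(M/c)\le\sqrt\mu,
\]
and $f(\sigma_i)+e_i^2/c^2=\mu$ for $i\le r$. It follows that
\[
h(Y)=\mu r+\|M/c\|_F^2=\reg(\bX)+\|E/c\|_F^2.
\]
Let $X=\bX+\Delta$, so that $cX-Y=c\Delta-E/c$. Since $\reg(X)\ge\reg(cX)$,
the bound \eqref{eq:thresh} applied to $cX$ gives
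\[
\reg(X)+\|c\Delta-E/c\|_F^2\ \ge\ \reg(\bX)+\|E/c\|_F^2,
\]
that is, $\reg(X)-\reg(\bX)\ge2\skal{E,\Delta}-c^2\|\Delta\|_F^2$. Adding the
identity $\|\A X-b\|^2-\|\A\bX-b\|^2=\|\A\Delta\|^2-2\skal{E,\Delta}$ yields
\eqref{eq:growth}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dir}]
The first claim holds because $\|\bar B_i\|^2=\|\bar C_i\|^2=\sigma_i$.

For any $X$, equality holds in \eqref{eq:thresh} when $Y$ is obtained from $X$
by replacing each non-zero singular value $\sigma$ with
$\max(\sigma,\sqrt\mu)$. Therefore
$\reg(X)+\|X\|_F^2=\max_Y\big(2\skal{X,Y}-\|Y\|_F^2+h(Y)\big)$ is convex. So
$\N$ is a finite convex function plus a quadratic, and its directional
derivatives exist. Lemma~\ref{lem:growth} with $c=1$ gives
$\N(\bX+t\Delta)-\N(\bX)\ge-t^2\|\Delta\|_F^2$. Divide by $t$ and let
$t\searrow0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:opt}]
The interval \eqref{eq:gap} is closed and $Z$ has finitely many singular
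values, so Lemma~\ref{lem:growth} applies with some $c<\sqrt{1-\delta}$. Let
$X\ne\bX$ have rank at most $s-r$. Then $\rank(X-\bX)\le s$, and
\eqref{eq:growth} and \eqref{eq:rip} give
\[
\N(X)-\N(\bX)\ \ge\ (1-\delta-c^2)\|X-\bX\|_F^2\ >\ 0.
\]
Since $r\le s-r$, the matrix $\bX$ is itself feasible and is the unique
minimizer of $\N$. Finally, $\mu\rank(X)\ge\reg(X)$ for every $X$, with
equality at $\bX$ by Lemma~\ref{lem:growth}. Hence $\bX$ is also the unique
minimizer of $\mu\rank(X)+\|\A X-b\|^2$ on the same set.
\end{proof}

\end{document}
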